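# BN-REFLECT: synchronizing Batch Normalization statistics in fewer rounds than layers

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Learning (FL), the Batch Normalization (BN) statistics of a layer depend on the data of all clients and on the statistics of all earlier layers. FedTAN therefore aggregates them one layer at a time, which takes $D$ rounds for $D$ layers. BN-SCAFFOLD exchanges control variates for all layers at once, but we observe that its correction advances one layer per round, so it can need $D$ rounds too. We ask how many rounds are necessary. Let $\Lambda\ge1$ bound the Lipschitz constant of each layer in evaluation mode, and let $I$ be the large-deviation rate of the simple random walk. We prove that the minimax relative error after $R\le D-4$ rounds is $\min\{1,\Lambda^De^{-DI(R/D)}\}$, up to factors polynomial in $D$. The upper bound is attained by BN-REFLECT, a new control variate rule with statistics messages of the same size as those of BN-SCAFFOLD. The lower bound holds for every randomized protocol whose communication is polynomial in depth and width. For $\Lambda=1$, about $\sqrt{2D\ln(D/\eta)}$ rounds give error $\eta$. A constant fraction of the $D$ rounds can be saved if and only if $\Lambda<2$.

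## 1 Introduction

Federated Learning trains a model on data that remain with several clients. Its running time is often governed by the number of rounds, since each round makes all clients wait for the server. Without Batch Normalization [1], a forward pass needs no communication. With it, each layer needs the mean and variance of the pooled data, and heterogeneous clients cannot replace these by their own.

FedTAN [2] obtains the pooled statistics by stopping at every BN layer. To avoid this cost, Quintana et al. [3] proposed BN-SCAFFOLD, in which clients correct their local statistics with control variates that are refreshed for all layers in one round. They also defined a general family of such algorithms, leaving the correction and the update unspecified.

A round of BN-SCAFFOLD is a single exchange at any depth, but the depth may reappear in the number of rounds that the control variates need to become accurate. In this work, we ask: **how many rounds do statistics control variates need, and which correction is the fastest?** We fix the weights and the batches, so that only synchronization is measured, and we determine the optimal error exponent.

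### 1.1 Related work

**Batch Normalization in Federated Learning.** Wang et al. [2] showed that both the statistics and their gradients must be matched across clients. BN-SCAFFOLD [3] adapts the control variates of SCAFFOLD [4] to the statistics. FixBN [5] freezes them after an initial phase, FBN [6] normalizes with shared running statistics, and HBN [7] mixes local and earlier global statistics. We know of no earlier guarantee that recovers the pooled statistics of general nonlinear networks, for arbitrary client data, in $o(D)$ exchanges of statistics.

**Fast-forwarding.** Newman and Rivlin [8] showed that $x^D$ is approximated on $[-1,1]$ by polynomials of degree about $\sqrt D$, with an error given by a random-walk tail. The closest result to ours is due to Gao and Ji [9]. They implement a product of $D$ noncommuting orthogonal projectors with $\Theta(\min\{D,\sqrt{D\log(1/\eta)}\})$ quantum queries. These polynomial methods concern linear maps. Our upper bound allows nonlinear projections separated by nonsmooth nonlinear maps, and our lower bound is on communication with unrestricted local computation. For general feedforward networks, the Jacobi iteration of Song et al. [10] is guaranteed to terminate after $D$ parallel steps.

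**Splitting methods and lower bounds.** Our algorithm is built on Peaceman–Rachford splitting [11], which has been used in FL [12] and to evaluate equilibrium networks [13]. Its energy identity is that of wave variables [14]. Pehle and Slotine [15] use wave variables to unlock backpropagation, and note that linearized BN acts as a projection across the batch. In their basic iteration, waves advance one layer per step. Our lower bound reduces from pointer chasing [16, 17, 18].

### 1.2 Contributions

- We prove a convergence theorem for a class of control variate schemes (Theorem 3.1). It covers any chain of convex projections and Lipschitz maps, including chains that change between rounds.
- We propose BN-REFLECT, which recovers the pooled means and variances with relative error $D\Lambda^De^{-DI(R/D)}$ (Theorem 4.1). No smoothness or similarity between clients is assumed. The backward pass admits the same rate (Proposition 4.2).
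- We prove that this exponent is optimal (Theorem 5.1). This gives the round complexity with its leading constant, and the threshold $\Lambda=2$ (Corollary 5.2).

## 2 Batch Normalization in Federated Learning

### 2.1 Batch Normalization

There are $N$ clients, with weights $P_i>0$ that sum to one, and each holds a fixed batch. Write $\mathbb E_i$ for the average over the samples and spatial positions of client $i$. Features are measured in the norm
$$\|y\|^2=\sum_iP_i\sum_{\text{channels }c}\mathbb E_i[y_{i,c}^2].$$
Arrays of local statistics carry the same client weights.

In one channel, the local statistics are $s_i=(\mu_i,\sigma_i)$, with $\mu_i=\mathbb E_iy$ and $\sigma_i^2=\mathbb E_i(y-\mu_i)^2+\epsilon$. The constant $\epsilon>0$ may depend on the channel. The pooled statistics $\operatorname{pool}(s)=(\mu,\sigma)$ and the BN layer are
$$\mu=\sum_iP_i\mu_i,\qquad \sigma^2=\sum_iP_i\big[(\mu_i-\mu)^2+\sigma_i^2\big],\qquad \mathrm{BN}(y)=\alpha\,\frac{y-\mu}{\sigma}.\tag{1}$$

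The network has $D$ BN layers of at most $d$ channels. From a locally computed input $y_1$, it evaluates
$$x_\ell=\mathrm{BN}_\ell(y_\ell),\qquad y_{\ell+1}=f_\ell(x_\ell).\tag{2}$$
Each block $f_\ell$ acts on every sample separately. It absorbs the BN bias and the sign of $\alpha$, so $\alpha\ge0$. Stars denote the exact values in (2), and $S_\ell^*$ is the vector of pooled statistics of all channels of layer $\ell$.

### 2.2 Federated Learning setting

All parties know the network, and the server holds no data. In a round, each client sends one message and the server replies. After $R$ rounds the server outputs estimates $\hat S_1,\dots,\hat S_D$. Layer-by-layer aggregation is exact with $R=D$.

### 2.3 The BN-SCAFFOLD algorithm

With fixed weights and batches, the control variate of BN-SCAFFOLD is the local statistic of the previous round. In round $r$, client $i$ subtracts the corrected mean $\mu_i^r-\mu_i^{r-1}+\mu^{r-1}$ and divides by a corrected deviation $\tilde\sigma_i^r$. Hence
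$$\mathbb E_i[x^r]=\alpha\,\frac{\mu_i^{r-1}-\mu^{r-1}}{\tilde\sigma_i^r}.\tag{3}$$
The current mean $\mu_i^r$ has cancelled. Every BN layer thus delays the differences between client means by one round.

For example, take two equally weighted clients holding the scalars $+1$ and $-1$, identity blocks, and $\alpha=\sqrt{1+\epsilon}$. The exact features are $\pm1$ at every layer. With zero initial control variates, (3) gives by induction $x_\ell^r=0$ for all $r\le\ell$. The last layer therefore sees only zeros until round $D$. If the inputs vary with time, $x_D^r$ is a function of the inputs of round $r-D$.

## 3 Convergence of statistics control variates

### 3.1 Assumptions for convergence analysis

**Assumption 3.1 (Bounded gain).** Every block is $\Lambda$-Lipschitz, with $\Lambda\ge1$, and $\alpha\le\sigma^*$ in every channel.

The second condition fixes the units. If a positive bound $\kappa\ge\alpha/\sigma^*$ is known, multiply that channel of $y$ by $\kappa$ and its $\epsilon$ by $\kappa^2$. The BN output is unchanged and the condition holds. Thus $\Lambda$ is a Lipschitz bound for a block followed by its BN layer in evaluation mode.

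**Assumption 3.2 (Bounded statistics).** $\|S_\ell^*\|\le B$ for all $\ell$.

The *relative error* of a protocol is $\max_\ell\|\hat S_\ell-S_\ell^*\|/B$. Outputting zero gives relative error at most one. Our rates involve the function
$$I(\gamma)=\tfrac{1+\gamma}2\ln(1+\gamma)+\tfrac{1-\gamma}2\ln(1-\gamma),\qquad 0\le\gamma\le1.$$
It increases from $0$ to $\ln2$. It satisfies $I(\gamma)\ge\gamma^2/2$, and $I(\gamma)\sim\gamma^2/2$ as $\gamma\to0$.

### 3.2 Convergence theorem

For $\gamma\in(0,1)$, set
$$\rho=\frac{1-\gamma}{1+\gamma},\qquad\omega=1-\gamma^2,\qquad b=\frac{\gamma(1+\gamma)}2,\qquad\text{so that } b(1-\rho)=\gamma^2.$$
The following family is modelled on Definition 1 of [3].

**Definition 1.** A *control variate scheme* consists of local maps $\phi_\ell$ and server maps $\Phi_\ell$. In round $r$, the clients make a forward pass from $y_1$, and the server then updates all layers at once:
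$$(x_\ell^r,z_\ell^r)=\phi_\ell(y_\ell^r,k_\ell^{r-1}),\qquad y_{\ell+1}^r=f_\ell(x_\ell^r),\qquad k_\ell^r=\Phi_\ell(z_\ell^r).$$
The scheme is *$\gamma$-passive* if each $\Phi_\ell$ is 1-Lipschitz, and the differences between any two evaluations of $\phi_\ell$ satisfy
$$\omega\|\Delta x\|^2+b\|\Delta z\|^2\le\|\Delta y\|^2+b\rho\|\Delta k\|^2.\tag{4}$$

**Theorem 3.1.** *Consider a $\gamma$-passive scheme with $\Lambda$-Lipschitz blocks, where $\Lambda\ge1$ and $D\ge2$.*

*(a) Let $\gamma=R/D$ with $1\le R<D$, and let $k^0=0$. Suppose the scheme has a fixed point $k^*$, with features $x^*$, such that $\gamma\|k_\ell^*\|\le\Lambda^{\ell-1}B$ for all $\ell$. Then*
$$\max_\ell\|x_\ell^R-x_\ell^*\|\le BD\Lambda^{D-1}e^{-DI(R/D)}.$$

*(b) Let $\gamma=D^{-1/2}$, and let the input and the blocks depend on $r$. Suppose the network of round $r$ has a fixed point with features $x^{*r}$, and that*
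$$\|y_1^r-y_1^{r-1}\|+\sum_\ell\|f_\ell^r(x_\ell^{*r})-f_\ell^{r-1}(x_\ell^{*r})\|\le\delta.$$
*Then, for every $\ell$,*
$$\limsup_{T\to\infty}\frac1T\sum_{r=1}^T\|x_\ell^r-x_\ell^{*r}\|^2\le D\Lambda^{2D-2}\delta^2.$$

The proof is in Appendix B. The square root comes from the two different orders in (4). Each round contracts the error by about $1-\gamma$, while each layer costs an extra factor of only about $1+\gamma^2/2$. The product $e^{-\gamma R+\gamma^2D/2}$ is smallest at $\gamma=R/D$.

**Proposition 3.2.** *Consider a chain $x_\ell=\Pi_\ell y_\ell$, $y_{\ell+1}=f_\ell(x_\ell)$, where $\Pi_\ell$ is the projection onto a closed convex set containing $0$ in a Hilbert space. The scheme*
$$x=\frac{y+\gamma k}{1+\gamma},\qquad z=2x-k,\qquad\Phi(z)=2\Pi z-z\tag{5}$$
*is $\gamma$-passive. It has a fixed point that reproduces the chain and satisfies $\gamma\|k_\ell^*\|\le\|y_\ell^*\|$.*

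## 4 The BN-REFLECT algorithm

When $\alpha\le\sigma$, BN acts on the array of local statistics as the projection onto
$$\mathcal C=\Big\{(o_i^\mu,o_i^\sigma)_{i\le N}:\ \sum_iP_io_i^\mu=0,\ \ \sum_iP_i\big[(o_i^\mu)^2+(o_i^\sigma)^2\big]\le\alpha^2\Big\}.$$
BN-REFLECT applies (5) to these statistics. The update of the standard deviation is modified so that a client never stretches its batch, which keeps (4) valid far from the solution. We write $u_+=\max\{u,0\}$.

> **Algorithm 1: BN-REFLECT**
>
> **Input:** $R$ and $\gamma$. In every layer and channel, set $k_i=(k_i^\mu,k_i^\sigma)=0$.
>
> **For** $r=1,\dots,R$:
>
> 1. Each client $i$ makes one forward pass. In every BN channel it computes the local statistics $s_i=(\mu_i,\sigma_i)$ of the incoming $y$, and sets
> $$o_i^\mu=\mu_i-\tfrac{1-\rho}2(\mu_i-k_i^\mu),\qquad o_i^\sigma=\big[\sigma_i-\tfrac{1-\rho}2(\sigma_i-k_i^\sigma)_+\big]_+,$$
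> $$x=o_i^\mu+o_i^\sigma\,\frac{y-\mu_i}{\sigma_i},\qquad z_i=\big(\mu_i+\rho(\mu_i-k_i^\mu),\ \ \sigma_i+\rho|\sigma_i-k_i^\sigma|\big).$$
> 2. If $r<R$, the clients send $z_i$ for all layers. The server computes $(\bar\mu,\bar\sigma)=\operatorname{pool}(z)$ and returns
> $$k_i=2\min\{1,\alpha/\bar\sigma\}\,(z_i^\mu-\bar\mu,\ z_i^\sigma)-z_i.$$
> 3. If $r=R$, the clients send $s_i$ for all layers, and the server outputs $\hat S=\operatorname{pool}(s)$.

As in BN-SCAFFOLD, a client stores and sends two statistics per channel.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, BN-REFLECT is $\gamma$-passive and has a fixed point that reproduces (2). With $\gamma=R/D$ and $1\le R<D$,*
$$\max_\ell\|\hat S_\ell-S_\ell^*\|\le BD\,\Lambda^De^{-DI(R/D)}.\tag{6}$$
*The features $x_\ell^R$ obey the same bound. Twice this bound is achieved with $O\big(D\log(D\Lambda)+\log(d/\min_iP_i)\big)$ bits per transmitted number.*

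Theorem 3.1(b) covers the regime of one round per weight update, as long as Assumption 3.1 continues to hold with the same $\alpha$ and $\epsilon$. For $\Lambda=1$, the root-mean-square error is at most $\sqrt D\,\delta$, or the drift of $\sqrt D$ rounds. In the example of Section 2.3, BN-SCAFFOLD is $D$ rounds behind.

FedTAN also synchronizes the backward pass, which can be shortened in the same way.

**Proposition 4.2.** *Suppose Assumption 3.1 holds, the blocks are differentiable, and the forward pass is given. Let $G$ be the norm of the loss gradient with respect to $x_D$. In $R<D$ rounds, each with two numbers per client and channel, the clients obtain the gradients with respect to all $y_\ell$ with error at most $GD\Lambda^{D-1}e^{-DI(R/D)}$. These gradients include the dependence through the pooled statistics.*

Both results are proved in Appendix C.

## 5 Comparison of FL algorithms

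We now compare BN-REFLECT with all protocols, including those outside Definition 1. Messages and local computations are arbitrary, and shared randomness is allowed.

**Theorem 5.1.** *There are absolute constants $c_0,C>0$ with the following property. Let $\Lambda\ge1$, $1\le R\le D-4$ and $n\ge2$. There is a network with $d=O(D^4\log n)$ channels, and a family of inputs for two equally weighted clients, satisfying Assumptions 3.1 and 3.2 with a common $B$. Every $R$-round protocol that exchanges fewer than $c_0n/D$ bits has, on some input of the family,*
$$\|\hat S_D-S_D^*\|\ge BD^{-C}\min\big\{1,\ \Lambda^De^{-DI(R/D)}\big\}\tag{7}$$
*with probability greater than $1/3$. This holds even if all the exact variances are given in advance.*

Since $d$ grows only like $\log n$, the theorem applies to any protocol whose communication is polynomial in $D$ and $d$. Let $R^*$ be the least number of rounds in which such a protocol, for two equally weighted clients, guarantees relative error $\eta$ with probability $2/3$.

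**Corollary 5.2.** *Fix $\Lambda$, and let $D\to\infty$ with $\ln D=o(\ln(1/\eta))$ and $\ln(1/\eta)=o(D)$. Then*
$$\begin{cases}R^*\sim\sqrt{2D\ln(1/\eta)}&\text{if }\Lambda=1,\\[2pt] R^*\sim I^{-1}(\ln\Lambda)\,D&\text{if }1<\Lambda<2,\\[2pt] R^*\ge D-3\ \text{ for large }D&\text{if }\Lambda\ge2.\end{cases}$$

The fraction $I^{-1}(\ln\Lambda)$ is about $0.14$, $0.43$ and $0.83$ for $\Lambda=1.01$, $1.1$ and $1.5$. For $\Lambda\ge2$, the forward pass of FedTAN is optimal to within three rounds. The proofs are in Appendix D, and Table 1 summarizes the costs.

**Table 1.** Worst-case cost of obtaining the statistics with relative error $\eta$. The last row applies when its round count is below $D$.

| Algorithm | Rounds | Numbers sent per client and round | Local forward passes |
|---|---|---|---|
| FedTAN, forward pass [2] | $D$ | $2d$ | one in total |
| BN-SCAFFOLD [3] | at least $D$, even for $\Lambda=1$ | $2dD$ | one per round |
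| BN-REFLECT | at most $\big\lceil\sqrt{2D\ln(D\Lambda^D/\eta)}\,\big\rceil$ | $2dD$ | one per round |

## 6 Conclusions and discussion

Statistics control variates can synchronize a BN network in fewer rounds than it has layers. The additive correction of BN-SCAFFOLD does not achieve this in the worst case, whereas a reflected correction attains the optimal error exponent. The possible saving is determined by the gain of a layer. It is quadratic, up to logarithms, at gain one, and it disappears at gain two.

**Limitations.** The results concern synchronization and do not give a convergence theorem for training. We do not analyze fresh mini-batch noise, or the effect of forward errors on gradients, and we report no experiments. BN-REFLECT saves rounds but uses more computation and more total traffic than FedTAN. Lipschitz constants of BN networks can grow exponentially with depth [19], and a given architecture may have $\Lambda\ge2$, in which case (6) is uninformative. The hard instances use general Lipschitz blocks and need not be convolutional. Finally, the polynomial gap between (6) and (7) leaves open the exact order of $R^*$ at constant accuracy.

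# Appendix

Appendix A collects the lemmas used in the proofs. Appendices B, C and D prove the results of Sections 3, 4 and 5, respectively.

## A Fundamental Lemmas used in the proofs

Lemmas A.1, A.4, A.6 and A.7 are known results and are stated without proof.

**Lemma A.1 (Projections).** *Let $\Pi$ be the projection onto a nonempty closed convex set in a Hilbert space, and let $x=\Pi y$. Then $2\Pi-\mathrm{Id}$ is 1-Lipschitz, and $\Pi(x+t(y-x))=x$ for $t\ge0$. If the set contains $0$, then $\langle x,y-x\rangle\ge0$.*

**Lemma A.2 (Energy identity).** *If $x=(y+\gamma k)/(1+\gamma)$ and $z=2x-k$, then*
$$\omega\|x\|^2+b\|z\|^2=\|y\|^2+b\rho\|k\|^2.$$
*Moreover, $x=y-\frac{1-\rho}2(y-k)$ and $z=y+\rho(y-k)$.*

*Proof.* Substitute $y=(1+\gamma)x-\gamma k$. Both sides equal $(1+\gamma)^2\|x\|^2-2\gamma(1+\gamma)\langle x,k\rangle+b\|k\|^2$. The last two formulas follow from $\frac{1-\rho}2=\frac\gamma{1+\gamma}$. ∎

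**Lemma A.3 (Polar decomposition).** *Let $y,y'$ be scalar features on one probability space, with statistics $s=(\mu,\sigma)$ and $s'=(\mu',\sigma')$. Define the unit vector $\hat u=(y-\mu,\sqrt\epsilon)/\sigma\in L^2\oplus\mathbb R$. Let $x=o^\mu+o^\sigma(y-\mu)/\sigma$, and define $\hat u'$ and $x'$ likewise. Then*
$$\mathbb E(y-y')^2=|s-s'|^2+\sigma\sigma'\|\hat u-\hat u'\|^2,$$
$$\mathbb E(x-x')^2\le|o-o'|^2+o^\sigma o'^\sigma\|\hat u-\hat u'\|^2.$$

*Proof.* Separate the means and use $\|A\hat u-A'\hat u'\|^2=(A-A')^2+AA'\|\hat u-\hat u'\|^2$. The extra coordinate cancels in the first formula and is dropped in the second. ∎

**Lemma A.4 (Binomial estimates).** *Let $W_t$ be the simple random walk on $\mathbb Z$ started at $0$. For $0\le\nu\le1$, $\Pr(W_t\ge\nu t)\le e^{-tI(\nu)}$. For $0\le K\le m$ with $K\equiv m\pmod2$, $\Pr(W_m=K)\ge e^{-mI(K/m)}/(m+1)$.*

**Lemma A.5 (Sign vectors).** *For $M\ge2$ and $0<\theta<1$, there are $M$ vectors in $\{\pm L^{-1/2}\}^L$, with $L=O(\theta^{-2}\log M)$, whose pairwise inner products lie in $[-\theta,\theta]$.*

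*Proof.* Choose the signs at random. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-L\theta^2/2}$. Take a union bound. ∎

**Lemma A.6 (Kirszbraun's theorem).** *A $\Lambda$-Lipschitz map from a subset of a Hilbert space to a Hilbert space has a $\Lambda$-Lipschitz extension to the whole space.*

**Lemma A.7 (Pointer chasing; [18], Theorem 1.2).** *Players 1 and 2 hold independent uniformly random maps $\pi_1,\pi_2:[n]\to[n]$. Let $p_0=1$, with $p_j=\pi_1(p_{j-1})$ for odd $j$ and $p_j=\pi_2(p_{j-1})$ for even $j$. Consider a deterministic protocol with $K-1$ alternating messages, started by player 1, whose transcript gives $p_K\bmod2$ with probability at least $2/3$. It communicates $\Omega(n/K)$ bits.*

## B Proof of Theorem 3.1 and Proposition 3.2

Put $w_\ell=(\omega/\Lambda^2)^{\ell-1}\le1$ and $\|k\|_{(n)}^2=b\sum_{\ell\le n}w_\ell\|k_\ell\|^2$.

Run one round from two different control variates, and let $\Delta k^+$ be the difference after the update. Since $\|\Delta k_\ell^+\|\le\|\Delta z_\ell\|$, inequality (4) gives
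$$w_\ell\omega\|\Delta x_\ell\|^2+bw_\ell\|\Delta k_\ell^+\|^2\le w_\ell\|\Delta y_\ell\|^2+\rho\,bw_\ell\|\Delta k_\ell\|^2.$$
We have $\Delta y_1=0$, and $w_\ell\|\Delta y_\ell\|^2\le w_{\ell-1}\omega\|\Delta x_{\ell-1}\|^2$ for $\ell\ge2$. The sum over $\ell\le n$ therefore telescopes to
$$w_n\omega\|\Delta x_n\|^2+\|\Delta k^+\|_{(n)}^2\le\rho\|\Delta k\|_{(n)}^2.\tag{8}$$

**Part (a).** Compare the iterates with $k^*$ and iterate (8). Since $w_n\omega\ge\omega^D\Lambda^{2-2D}$,
$$\|x_n^R-x_n^*\|^2\le\Lambda^{2D-2}\,\omega^{-D}\rho^R\,\|k^*\|_{(D)}^2.$$
The hypothesis on $k^*$ gives $\|k^*\|_{(D)}^2\le bDB^2/\gamma^2\le DB^2/\gamma\le D^2B^2$. With $\gamma=R/D$,
$$\omega^{-D}\rho^R=(1+\gamma)^{-(D+R)}(1-\gamma)^{-(D-R)}=e^{-2DI(\gamma)}.$$
Taking square roots proves (a).

**Part (b).** First let $\Delta$ denote the difference between the fixed points of two consecutive networks. Then $\|\Delta y_1\|\le\delta_1$ and $\|\Delta y_{\ell+1}\|\le\Lambda\|\Delta x_\ell\|+\delta_{\ell+1}$, where $\sum_\ell\delta_\ell\le\delta$. At fixed points $\|\Delta k_\ell\|\le\|\Delta z_\ell\|$, so (4) becomes
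$$\omega\|\Delta x_\ell\|^2+\gamma^2\|\Delta k_\ell\|^2\le\|\Delta y_\ell\|^2.$$
Define $Q_n^2=w_n\omega\|\Delta x_n\|^2+\gamma^2\sum_{\ell\le n}w_\ell\|\Delta k_\ell\|^2$. Then $Q_1\le\delta_1$, and
$$Q_{n+1}^2\le\big(\sqrt{w_n\omega}\,\|\Delta x_n\|+\delta_{n+1}\big)^2+\gamma^2\sum_{\ell\le n}w_\ell\|\Delta k_\ell\|^2\le(Q_n+\delta_{n+1})^2.$$
Hence $Q_n\le\delta$, and $\|k^{*r}-k^{*(r-1)}\|_{(n)}^2\le b\delta^2/\gamma^2$.

Now let $V^r=\|k^r-k^{*r}\|_{(n)}^2$. Apply (8) to the network of round $r$, and use $\rho(u+v)^2\le u^2+\frac\rho{1-\rho}v^2$:
$$w_n\omega\|x_n^r-x_n^{*r}\|^2+V^r\le V^{r-1}+\frac\rho{1-\rho}\cdot\frac{b\delta^2}{\gamma^2}=V^{r-1}+\frac{\omega\delta^2}{4\gamma^2}.$$
Averaging over $r$ bounds the limit superior by $\delta^2/(4\gamma^2w_n)$. For $\gamma^2=1/D$ we have $1/w_n\le e\Lambda^{2D-2}$, which proves (b). ∎

**Proof of Proposition 3.2.** The local map is linear, so Lemma A.2 gives (4) with equality. The server map is 1-Lipschitz by Lemma A.1.

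In each layer, let $\xi=y^*-x^*$ and $k^*=x^*-\xi/\gamma$. On input $(y^*,k^*)$, the local map returns $x^*$ and $z^*=x^*+\xi/\gamma$. Lemma A.1 gives $\Pi z^*=x^*$, so $\Phi(z^*)=k^*$. Finally, $\langle x^*,\xi\rangle\ge0$ implies
$$\gamma^2\|k^*\|^2\le\|x^*\|^2+\|\xi\|^2\le\|y^*\|^2.\qquad∎$$

## C BN-REFLECT convergence

### C.1 Proof of Theorem 4.1

**Passivity.** Projection onto $\mathcal C$ subtracts the pooled mean and then shrinks radially to the ball of radius $\alpha$. The server map is therefore $2\Pi_{\mathcal C}-\mathrm{Id}$, which is 1-Lipschitz.

Fix a client and a channel. We first show that
$$\omega|\Delta o|^2+b|\Delta z|^2\le|\Delta s|^2+b\rho|\Delta k|^2.\tag{9}$$
For the mean coordinate, this is Lemma A.2. For the other coordinate, omit the outer positive part in $o^\sigma$, since restoring it can only reduce $|\Delta o^\sigma|$. The map $(\sigma,k)\mapsto(o,z)$ is then continuous, with two linear pieces.

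- On $k\le\sigma$, it is the map of Lemma A.2.
- On $k\ge\sigma$, it is $o=\sigma$ and $z=(1-\rho)\sigma+\rho k$. By convexity of the square, this linear map satisfies, for all $(\sigma,k)$,
$$\omega o^2+bz^2\le\big(\omega+b(1-\rho)\big)\sigma^2+b\rho k^2=\sigma^2+b\rho k^2.$$

Both pieces are 1-Lipschitz for the weighted norms in (9). Splitting a segment where it crosses the line $k=\sigma$ shows that the whole map is 1-Lipschitz. This proves (9).

The algorithm ensures $0\le o^\sigma\le\sigma$, so $\omega o^\sigma o'^\sigma\le\sigma\sigma'$. Multiply this by $\|\hat u-\hat u'\|^2$, add it to (9), and apply Lemma A.3. Summing over clients and channels gives (4).

**Fixed point.** Let $s^*$ be the exact local statistics of a channel, with pooled values $(\mu^*,\sigma^*)$. Since $\alpha\le\sigma^*$, the projection $o^*=\Pi_{\mathcal C}s^*$ is
$$o_i^*=\frac{\alpha}{\sigma^*}\,(\mu_i^*-\mu^*,\ \sigma_i^*).$$
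Take $k^*=o^*-(s^*-o^*)/\gamma$. Then $k_i^{*\sigma}\le\sigma_i^*$ and $o_i^{*\sigma}\ge0$, so at this point Algorithm 1 coincides with (5) applied to the statistics. By the proof of Proposition 3.2, $k^*$ is unchanged and the output statistics are $o^*$. The output feature is
$$o_i^{*\mu}+o_i^{*\sigma}\,\frac{y^*-\mu_i^*}{\sigma_i^*}=\alpha\,\frac{y^*-\mu^*}{\sigma^*}=x^*.$$
By induction over the layers, this fixed point reproduces (2). It also satisfies $\gamma\|k_\ell^*\|\le\|s_\ell^*\|=\|S_\ell^*\|\le B$.

**Error.** Theorem 3.1(a) now bounds the features. The estimate $\hat S_1$ is exact. For $\ell\ge2$, Lemma A.3 applied to the pooled batch gives
$$\|\hat S_\ell-S_\ell^*\|\le\|y_\ell^R-y_\ell^*\|\le\Lambda\|x_{\ell-1}^R-x_{\ell-1}^*\|,$$
and (6) follows.

**Finite precision.** Round every message with error at most $\zeta$ in norm per layer. This perturbs each update of $k$ by at most $2\zeta\sqrt D$ in $\|\cdot\|_{(D)}$. By (8), these perturbations are not amplified between rounds. They change the final features and estimates by at most $3\zeta D^{3/2}\Lambda^D\omega^{-D/2}$. Since $\omega\ge1/D$ and $I\le\ln2$, the choice $\zeta=B(4D)^{-2D}$ makes this smaller than (6).

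By (4) and (8), all transmitted arrays have norm at most $B(D\Lambda)^{O(D)}$. Each entry is at most this norm divided by $\sqrt{\min_iP_i}$, and a grid of spacing $\zeta/\sqrt{2d}$ suffices. This gives the stated number of bits. ∎

### C.2 Proof of Proposition 4.2

Gradients and adjoints are taken in the inner product of Section 2.1. In one channel, let $u=(y-\mu)/\sigma$. Differentiating (1) shows that backpropagation through BN is the map
$$g\mapsto\frac\alpha\sigma\big(g-\langle g,\mathbf 1\rangle\mathbf 1-\langle g,u\rangle u\big).$$
Give each client one extra coordinate per channel. The vectors $(\mathbf 1,0)$ and $(u,\sqrt\epsilon/\sigma)$ are then orthonormal. The expression in parentheses is the first component of the projection of $(g,0)$ onto their orthogonal complement. Applying this projection requires two sums over clients per channel.

Between consecutive projections, a client drops the extra coordinate, multiplies by $\alpha/\sigma\le1$, applies the adjoint Jacobian of the block, and appends a zero. This map is local and linear, with norm at most $\Lambda$.

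The backward pass is thus a chain as in Proposition 3.2, whose $\ell$-th input has norm at most $\Lambda^{\ell-1}G$. Each client stores its own part of $k$ and $z$. Theorem 3.1(a) applies with $B=G$. ∎

## D Proof of the lower bound

### D.1 Proof of Theorem 5.1

The network stores the first $j$ steps of a pointer path in its $j$-th group of channels. One client can fill that group from group $j-1$, and the other from group $j+1$. BN averages the two contributions, so the amplitudes follow a random walk.

We may assume $\Lambda\le2$, since the minimum in (7) equals one for $\Lambda\ge2$. Let $m=D-2$. Choose $K\in\{R+2,R+3\}$ with the parity of $m$, so that $K\le m$. Put
$$\nu=\frac Km,\qquad\lambda=\min\Big\{\frac{\Lambda}{1+1/D},\ e^{I(\nu)}\Big\}\le2.$$

**Step 1: amplitudes.** For $0\le t\le m$ and $j\in\mathbb Z$, define
$$a_j^t=\lambda^t\Pr\big(W_t=j,\ \ W_u\ge\nu u\text{ for all }u\le t\big).$$
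These vanish unless $0\le j\le t$. With $\chi_j^t=\mathbf 1\{j\ge\nu(t+1)\}$, they satisfy
$$a_j^{t+1}=\tfrac\lambda2\,\chi_j^t\,(a_{j-1}^t+a_{j+1}^t).\tag{10}$$
By Lemma A.4, $\sum_ja_j^t\le(\lambda e^{-I(\nu)})^t\le1$, and hence $\sum_j(a_j^t)^2\le1$.

We next use the classical cycle argument. Any sequence of $m$ steps with sum $K$ has a cyclic shift that stays on or above the line $\nu u$: start at a minimizer of $W_u-\nu u$. At least a fraction $1/m$ of these sequences therefore stay on or above the line. Lemma A.4 gives
$$a_K^m\ge D^{-2}\big(\lambda e^{-I(\nu)}\big)^m.\tag{11}$$

**Step 2: encodings.** A *word of level $j$* is a sequence $(1,p_1,\dots,p_j)$ with letters in $[n]$. There are at most $2n^m$ words of level at most $m$. Apply Lemma A.5 with $\theta=1/(2D)$ to give each word $q$ a vector $v(q)\in\{\pm L^{-1/2}\}^L$, where $L=O(D^3\log n)$. Distances between distinct vectors exceed $1$, and the ratio of any two such distances is at most $1+1/D$.

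Also assign to every pair $(i,\pi)$, with $i\in\{1,2\}$ and $\pi:[n]\to[n]$, a pattern $T(i,\pi)$ of signs on $O(n\log n)$ spatial positions. To do so, use Lemma A.5 with $\theta=1/2$, rescale the entries to $\pm1$, and concatenate each vector with its negative. Let $|\cdot|$ be the norm of one sample, which sums over channels and averages over positions. Each pattern has mean zero and norm one, and distinct patterns satisfy $|T-T'|\ge1$.

A sample has one pattern channel, and $m+1$ groups of $L$ channels that are constant across positions. Thus $d=O(D^4\log n)$. Let $h_t=4\sqrt{D-t}$. For any list $q=(q_0,\dots,q_m)$, where $q_j$ is a word of level $j$, define
$$X_t(i,\pi,q)=\Big(h_tT(i,\pi),\ \big((-1)^ia_j^t\,v(q_j)\big)_{j=0}^m\Big).$$

**Step 3: blocks.** Given $(i,\pi,q)$, assign to each level $j$ a source level $j'$ and a word $q'_j$.

- If $j\equiv i\pmod2$, let $j'=j-1$. Obtain $q_j'$ from $q_{j-1}$ by appending the image of its last letter under $\pi$.
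- Otherwise let $j'=j+1$. Obtain $q_j'$ from $q_{j+1}$ by deleting its last letter.

For fixed $i$, the map $j\mapsto j'$ is injective. For $0\le t<m$, set
$$f_{t+1}\big(X_t(i,\pi,q)\big)=\Big(h_{t+1}T(i,\pi),\ \big((-1)^i\lambda\chi_j^t\,a_{j'}^t\,v(q_j')\big)_{j=0}^m\Big),$$
where a group is zero if $j'\notin\{0,\dots,m\}$. For the last block, set $f_{D-1}(X_m(i,\pi,q))=a_K^m\,v(q_K)$.

We check that $f_{t+1}$ is well defined and $\Lambda$-Lipschitz on its finite domain. Suppose first that two arguments have the same $(i,\pi)$. Equal source words give equal output words. If the source words differ, the distance between the output vectors is at most $1+1/D$ times that between the source vectors. Each source is used at most once, so the Lipschitz ratio is at most $\lambda(1+1/D)\le\Lambda$.

Suppose instead that the pairs $(i,\pi)$ differ, so that $|\Delta T|\ge1$. The groups of each output have total norm at most $\lambda\le2$. The squared distance between the outputs is then at most
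$$h_{t+1}^2|\Delta T|^2+16\le h_t^2|\Delta T|^2,$$
which is at most the squared distance between the inputs.

The same two cases show that $f_{D-1}$ is 1-Lipschitz, using $4\le h_m^2$. Extend all blocks by Lemma A.6. They are the same for both clients and do not depend on the data.

**Step 4: the exact forward pass.** Given $\pi_1,\pi_2$, let $q_j=(p_0,\dots,p_j)$ be the path of Lemma A.7. Client $i$ holds the single sample $y_1=X_0(i,\pi_i,q)$. It depends only on $\pi_i$, because $a_j^0=0$ for $j>0$. For this list, $q_j'=q_j$ at both clients.

Suppose that $x_{t+1}^*=X_t(i,\pi_i,q)$ at client $i$, with $t<m$. After the next block, group $j$ equals $-e_1v(q_j)$ at client 1 and $e_2v(q_j)$ at client 2, where $e_1,e_2$ are the two numbers $\lambda\chi_j^ta_{j\pm1}^t$. By (10), subtracting the pooled mean leaves
$$(-1)^i\,\frac{e_1+e_2}2\,v(q_j)=(-1)^ia_j^{t+1}v(q_j).$$
Each channel of this group has pooled variance $(a_j^{t+1})^2/L$. The pattern channel has mean zero and variance $h_{t+1}^2$.

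None of these variances depends on $\pi_1,\pi_2$. We can therefore set $\alpha=\sigma^*$ in every channel, and on these inputs BN only subtracts the mean. The same applies to the first layer, whose input is already centered. By induction, $x_{t+1}^*=X_t(i,\pi_i,q)$ for all $0\le t\le m$.

At layer $D$ both clients hold $a_K^mv(q_K)$. The variance is zero, we again set $\alpha=\sigma^*$, and
$$\mu_D^*=a_K^m\,v(q_K).\tag{12}$$
Assumption 3.1 holds by construction. Take $\epsilon=1/d$; any other value is obtained by rescaling the whole construction. Then $\|S_\ell^*\|^2\le\|y_\ell^*\|^2+1\le16D+5$, so Assumption 3.2 holds with $B=5\sqrt D$.

**Step 5: reduction.** By (12), an estimate with error below $a_K^m/2$ determines $q_K$, and hence $p_K$.

An $R$-round protocol can be simulated by $R+1\le K-1$ alternating messages. Player 1 sends its message of round 1, player 2 sends those of rounds 1 and 2, player 1 sends those of rounds 2 and 3, and so on. Both players can simulate the server, since it has no data.

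If the error were below $a_K^m/2$ with probability at least $2/3$ on every input, we could fix the randomness and apply Lemma A.7. The protocol would then need $\Omega(n/K)=\Omega(n/D)$ bits. So for a small enough $c_0$, some input has error at least $a_K^m/2$ with probability greater than $1/3$. The variances are the same on all inputs, so revealing them changes nothing.

**Step 6: size of the error.** Since $\Lambda\le2$, we have $(\Lambda/(1+1/D))^m\ge\Lambda^D/(4e)$. With $\psi(u)=u\ln u$,
$$mI(K/m)=\tfrac12\big[\psi(m+K)+\psi(m-K)\big]-\psi(m).$$
Replacing $(m,K)$ by $(D,R)$ moves each argument by at most $5$ within $[0,2D]$, which changes $\psi$ by $O(\log D)$. Thus $mI(\nu)\le DI(R/D)+O(\log D)$. Inserting these bounds in (11) gives
$$\frac{a_K^m}{2B}\ge D^{-C}\min\big\{1,\Lambda^De^{-DI(R/D)}\big\}$$
for an absolute constant $C$. This is (7). ∎

### D.2 Proof of Corollary 5.2

Let $H=D\ln\Lambda+\ln(1/\eta)$. By the finite-precision form of Theorem 4.1, $R<D$ rounds suffice if
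$$DI(R/D)\ge H+\ln(2D).$$
For large $D$ we have $\eta<D^{-C}$. Theorem 5.1, with $n$ large enough, then shows that $R\le D-4$ rounds suffice only if
$$DI(R/D)\ge H-C\ln D.$$

If $\Lambda=1$, both thresholds are $(1+o(1))\ln(1/\eta)=o(D)$, and $I(\gamma)\sim\gamma^2/2$ gives the first case. If $1<\Lambda<2$, both are $(\ln\Lambda+o(1))D$, and continuity of $I^{-1}$ gives the second. If $\Lambda\ge2$, then $H-C\ln D>D\ln2\ge DI(R/D)$, so no $R\le D-4$ suffices. ∎
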